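\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\Hi}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\eh}{\widehat\eta}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large\bf Necessary and sufficient conditions for consistent kernel
regression from discretely sampled curves
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how accurately the distances between curves must be observed
for kernel regression to remain consistent under the Besicovitch condition.
The criterion is necessary and sufficient, and it allows data-dependent
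bandwidths, including nearest neighbor ones. For kernels that jump at the edge
of their support no accuracy is enough, which corrects a theorem of Forzani,
Fraiman and Llop. Consistency is restored by moving the bandwidth within a
short window, and we find the exact order of its length. For discretization,
smoothing and eigenfunction expansions we obtain consistent estimators with no
relation between the resolution and the sample size.
\end{abstract}

\section{Introduction}

A curve reaches the statistician as a finite list of numbers: its values on a
grid, possibly smoothed, or its first coefficients in a basis. Most of the
theory of nonparametric functional regression is nevertheless written for the
\emph{full model}, where the distances between whole trajectories are known
\cite{FV}.

In the full model, the consistency of kernel and $k$-nearest neighbor ($k$-NN)
rules is obtained from the Besicovitch differentiation condition; see
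\cite{ABC}, \cite{CG}, \cite{CD} and \cite{FFL12}. Following a correction by
C\'erou, \cite{P} shows that the version of this condition with convergence in
probability does not suffice for the $k$-NN rule, so the almost everywhere
version is now used. Unbounded regression functions are studied in
\cite{GPWW}. Other rules, based on projections \cite{BBW} or on prototypes
\cite{GW}, avoid the condition.

For curves observed at $p$ points, \cite{RV} prove consistency when first the
sample size $n$ and then $p$ tend to infinity. The closest work to ours, and
the most general statement we know for the joint limit, is Theorem 1 of
Forzani, Fraiman and Llop \cite{FFL16}. It asserts that kernel and $k$-NN with
kernel estimators stay consistent if the error in a distance is negligible
with respect to the bandwidth, apart from an exceptional event. Its hypotheses
force that event to have probability $o(1/n)$. For Sobolev curves with a
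finite second moment, the resulting condition requires $p/n\to\infty$. This
raises the following question:
\begin{itemize}
\item Exactly how large, and how frequent, may the errors in the distances be?
\end{itemize}

Suppose that the ball defined by the bandwidth holds a fraction of the sample
much larger than $m_n$. Suppose also that an error exceeds $\delta_n$ times
the bandwidth with probability at most $q_n$. For a decreasing kernel $K$ with
light tails, Theorem \ref{main} states that consistency is guaranteed if and
only if
\[
q_n=O(m_n)\qquad\text{and}\qquad
\sup_n\,\sup_{u\ge0}\frac{K(u)}{K(u+\delta_n)+m_n}<\infty .
\]
Since $m_n$ may tend to zero arbitrarily slowly, the first condition is far
weaker than $q_n=o(1/n)$. With $K(u)=e^{-u}$, the second allows errors as
large as the bandwidth itself. For the kernels of \cite{FFL16} it never holds,
and the theorem of that paper is not valid as stated (Remark \ref{false}).
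Theorem \ref{window} gives a sharp replacement for those kernels, and Theorem
\ref{rates} transfers rates of convergence.

Several of our tools are classical. Domination of weights goes back to
\cite{S}, and the treatment of a kernel as a mixture of balls appears in
\cite{GKP}. Looking for a radius at which a ball grows slowly is the region
growing idea of graph partitioning \cite{LR,FRT}. Our counterexamples use the
tree with atoms at its nodes of Preiss \cite{Pr} (see also \cite{CKP}). What
we add to it is a pairing of the atoms, which makes the Besicovitch condition
hold and which the grid destroys.

Section \ref{full} treats the full model with arbitrary data-dependent
bandwidths. Section \ref{discrete} contains the main results, and Section
\ref{cases} applies them to discretization, smoothing and eigenfunction
expansions. The proofs are in Appendices A and B.

\section{Consistency for fully observed curves}\label{full}

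We work under the following assumptions, with the convention $0/0=0$.
\begin{enumerate}
\item[K1)] $K$ is a Borel function with $\kappa K_0\le K\le K_0$, where
$\kappa>0$ and $K_0:[0,\infty)\to[0,1]$ is nonincreasing, $K_0(1)>0$, and
$K_0(2u)/K_0(u)\to0$ as $u\to\infty$.
\item[F1)] $(\Hi,d)$ is a separable metric space, with closed balls $\B(x,t)$.
\item[F2)] $(X,Y),(X_1,Y_1),\dots$ are i.i.d.\ in $\Hi\times\mathbb R$, $X$
has law $\mu$, and $Y=\eta(X)+e$ with $\eta$ bounded, $\E(e|X)=0$ and
$\E(e^2|X)\le\sigma^2<\infty$.
\item[F3)] (Besicovitch condition) For $\mu$-almost every $x$,
\[
\lim_{t\downarrow0}\frac1{\mu(\B(x,t))}\int_{\B(x,t)}|\eta(z)-\eta(x)|\,d\mu(z)=0.
\]
\end{enumerate}
As in \cite{FFL16}, the kernel is called \emph{regular} when
$K_0=\ind_{[0,1]}$. No continuity is required in K1.

A \emph{bandwidth} is a positive measurable function of $X,X_1,\dots,X_n$ and,
possibly, of a random variable independent of the data. Writing
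$D_i=d(X,X_i)$, the estimator with bandwidth $h$ is
\[
\eh_n(h)=\sum_{i=1}^nW_iY_i,\qquad W_i=\frac{K_i}{S},\qquad
K_i=K(D_i/h),\qquad S=\sum_{i=1}^nK_i .
\]
An estimator $\eh$ is \emph{consistent} if $\E(\eh-\eta(X))^2\to0$. Put
\[
g_i=|\eta(X_i)-\eta(X)|,\qquad N(t)=\sum_{i=1}^n\ind_{\{D_i\le t\}},\qquad
G(t)=\sum_{i=1}^ng_i\ind_{\{D_i\le t\}}.
\]
We need a sample version of F3 that is uniform in the radius.

\begin{lemma}\label{maximal}
Assume F1--F3. For each $\eps\in(0,1)$ there are $r>0$ and $A<\infty$ such
that, for every $n$,
\[
\PP\big(G(t)\le\eps N(t)+A\ \text{ for all }t\in[0,r]\big)\ge1-\eps .
\]
\end{lemma}

It yields the following variant of the known results for the full model.

\begin{proposition}\label{fullprop}
Assume K1 and F1--F3. Let $h_n$ be bandwidths such that $h_n\to0$ and
$S\to\infty$ in probability. Then $\sum_iW_ig_i\to0$ in probability, and
$\eh_n(h_n)$ is consistent.
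\end{proposition}

\begin{remark}
In \cite{FFL16} the limit in F3 is taken in probability. As recalled above,
this is not enough for nearest neighbors even in the full model \cite{P}. The
weaker form does suffice in Theorem \ref{window}(a) when $h_n$ is nonrandom,
and Theorem \ref{rates} uses neither form.
\end{remark}

\section{Consistency for discretely sampled curves}\label{discrete}

Fix sequences $q_n\ge0$ and $m_n\to0$ with $1/n\le m_n\le1/2$, $n\ge3$.
Consider the following assumptions.
\begin{enumerate}
\item[H1)] At sample size $n$, a curve $x$ is observed through $x^p=F_p(x)$,
where $p=p_n$ and $F_p:\Hi\to\Hi$ is Borel. We write $d_p(x,z)=d(x^p,z^p)$,
$D_i^p=d_p(X,X_i)$ and $N_p(t)=\#\{i\le n:D_i^p\le t\}$.
\item[H2)] The numbers $c_n>0$ tend to zero and
$\PP(|D_1-D_1^p|>c_n)\le q_n$.
\item[H3)] The bandwidths $h_n$ satisfy $h_n\to0$ and
$N_p(h_n)/(nm_n)\to\infty$ in probability.
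\end{enumerate}
The estimator is that of \cite{FFL16}:
\[
\eh_{n,p}(h)=\sum_{i=1}^nW_i^pY_i,\qquad W_i^p=\frac{K_i^p}{S^p},\qquad
K_i^p=K(D_i^p/h),\qquad S^p=\sum_{i=1}^nK_i^p .
\]

A \emph{model} is a choice of the space, the law of $(X,Y)$, the maps
$F_{p_n}$ and the sequences $c_n,h_n$ for which F1--F3 and H1--H3 hold. It is
a \emph{grid model} if, in addition,
\begin{itemize}
\item $\Hi=L^2[0,1]$, $X$ is a $C^1$ curve with
$\|X\|_\infty+\|X'\|_\infty\le1$, and $Y=\eta(X)\in\{0,1\}$;
\item for continuous $x$, $x^p$ equals $x(i/p)$ on $[i/p,(i+1)/p)$,
$0\le i<p$;
\item $h_n$ is nonrandom and $\mu(\B(x,h_n/2))/m_n\to\infty$ for every
$x\in\operatorname{supp}\mu$.
\end{itemize}
By Proposition \ref{fullprop}, the estimator $\eh_n(h_n)$ based on whole
curves is consistent in every grid model.

\begin{thm}\label{main}
Assume K1 and let $\delta_n>0$ be a bounded sequence. The following are
equivalent.
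\begin{enumerate}[(a)]
\item $\eh_{n,p}(h_n)$ is consistent in every model with
$\PP(c_n\le\delta_nh_n)\to1$.
\item $q_n=O(m_n)$ and
\begin{equation}\label{crit}
\sup_n\,\sup_{u\ge0}\frac{K_0(u)}{K_0(u+\delta_n)+m_n}<\infty .
\end{equation}
\end{enumerate}
If (b) fails, there is a grid model with $c_n\le\delta_nh_n$, and with $p_n$
larger than any prescribed sequence, in which
$\limsup_n\E(\eh_{n,p}(h_n)-\eta(X))^2\ge1/2$.
\end{thm}

For the usual kernels, (\ref{crit}) reads as follows (see Appendix A).
\begin{center}
\begin{tabular}{ll}
\hline
Kernel & (\ref{crit}) holds\\
\hline
$e^{-u}$ & always\\
$e^{-u^2}$ & if and only if $\delta_n=O\big((\log(1/m_n))^{-1/2}\big)$\\
$(1-u^2/4)_+^s$, $s>0$ & if and only if $\delta_n=O(m_n^{1/s})$\\
regular & never\\
\hline
\end{tabular}
\end{center}

\begin{remark}
The sampling and bandwidth assumptions of \cite[Theorem 1]{FFL16} are special
cases of ours. Their H2 gives $nq_n\to0$ by Jensen's inequality, and their
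H3.1 allows some $\delta_n\to0$. Their bandwidths satisfy H3 with
$m_n=(\log n)/n$ in the kernel case, and with any $m_n=o(k_n/n)$ in the
$k_n$-NN case. This follows from (\ref{counts}) below.
\end{remark}

\begin{remark}\label{false}
In \cite{FFL16} the kernel is regular and Lipschitz. A regular kernel jumps at
$1$, so this assumption is empty unless it means Lipschitz on $[0,1]$. With
that meaning, Theorem 1(a) of \cite{FFL16} is false. Indeed, take the grid
model of Theorem \ref{main} for $K=\ind_{[0,1]}$, $m_n=(\log n)/n$, $q_n=0$
and $\delta_n\to0$. It meets all their hypotheses if their sequences
$(c_{n,p},h_n^*,h_n,h_{n,p})$ are taken to be our
$(2c_n,\,h_n/2,\,h_n-2c_n,\,h_n)$. The gap is in case (4) of their proof,
where the Lipschitz bound is applied across the jump.
\end{remark}

For regular kernels, then, no grid is fine enough to protect every bandwidth.
The next result says how much freedom in the bandwidth is needed. In a window
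of a given length, either most bandwidths work in every model, or there is a
model in which none does.

\begin{thm}\label{window}
Let $K$ be regular, let $\ell_n\ge1$, and put $I_n=[h_n,h_n+\ell_nc_n]$.
\begin{enumerate}[(a)]
\item If $q_n=O(m_n)$ and $\log(1/m_n)=O(\ell_n)$, then in every model with
$\ell_nc_n\to0$,
\[
\E\,\frac1{|I_n|}\int_{I_n}\big(\eh_{n,p}(t)-\eta(X)\big)^2\,dt\to0 .
\]
When $h_n$ is nonrandom, convergence in probability in F3 is enough.
\item If either of these two conditions on $q_n,m_n,\ell_n$ fails, there is a
grid model with $\ell_nc_n/h_n\to0$ in which
$\limsup_n\E(\eh_{n,p}(t_n)-\eta(X))^2\ge1/2$ for every measurable choice of
$t_n\in I_n$, even one that uses the responses.
\item If $q_n=O(m_n)$, then $\eh_{n,p}(\widehat h_n)$ is consistent in every
model, where $\widehat h_n$ is the smallest maximizer of
\begin{equation}\label{select}
t\longmapsto N_p(t)\,e^{-t/c_n},\qquad t\ge h_n .
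\end{equation}
\end{enumerate}
\end{thm}

The maximum in (\ref{select}) is attained at $h_n$ or at one of the $D_i^p$,
so it is easily computed. Parts (a) and (c) put no restriction on $c_n/h_n$.

Our last theorem compares the two estimators directly.

\begin{thm}\label{rates}
Assume F1, F2, H1 and H2. Let $h_n$ be any bandwidth, let $1\le k\le n$, and
put $r_n=nq_n/k+\PP(N_p(h_n)<k)$. The following bounds hold with $C$ depending
only on $K$, $\sup|\eta|$ and $\sigma$.
\begin{enumerate}[(a)]
\item If $K(u)=e^{-u}$, then
\[
\E\big(\eh_{n,p}(h_n)-\eh_n(h_n)\big)^2\le
C\big(\E\min\{1,c_n^2/h_n^2\}+r_n\big).
\]
\item If $K$ is regular and Lipschitz on $[0,1]$, then for $I_n$ as in Theorem
\ref{window},
\[
\E\,\frac1{|I_n|}\int_{I_n}\big(\eh_{n,p}(t)-\eh_n(t)\big)^2\,dt\le
C\Big(\frac{1+\log(n/k)}{\ell_n}+r_n\Big).
\]
\end{enumerate}
Hence a mean squared error $o(1/\gamma_n)$, averaged over $I_n$ in case (b),
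passes from $\eh_n$ to $\eh_{n,p}$ whenever the right-hand side is
$o(1/\gamma_n)$.
\end{thm}

\begin{remark}
The logarithm in (b) cannot be replaced by a factor of smaller order.
Otherwise we could take $k=nm_n$, $q_n=0$ and $\ell_n\to\infty$ of an order
between the two, and contradict Theorem \ref{window}(b).
\end{remark}

\section{Particular cases}\label{cases}

The three examples of \cite{FFL16} are covered by one statement, in which
$p_n$ may grow arbitrarily slowly.

\begin{corollary}\label{cor}
Assume F1--F3, H1, $p_n\to\infty$ and $\E\,d^2(X,X^p)=O(a_p^2)$, where
$0<a_p\to0$. Let $k_n$ be integers with $k_n\to\infty$, $k_n/n\to0$ and
$na_{p_n}/k_n\to0$. Put $c_n=\sqrt{a_{p_n}}$, and let $h_n$ be the larger of
$c_n$ and the $k_n$th smallest of the $D_i^p$. Then $\eh_{n,p}(h_n)$ is
consistent for $K(u)=e^{-u}$, and $\eh_{n,p}(\widehat h_n)$ is consistent for
every regular kernel.
\end{corollary}

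Such a sequence always exists, for instance
$k_n=\lceil n\max\{a_{p_n},1/n\}^{1/2}\rceil$. Both bandwidths are computed
from the observed curves. The $k$-NN bandwidth of \cite{FFL16} is defined
through the unobserved distances.

\subsection{\rm\textit{Discretization}}

Let $X$ take values in the Sobolev space $H^1[0,1]$, let $d$ be the $L^2$
distance, and let $X^p$ be the step function above. The Cauchy--Schwarz
inequality on each cell gives $d(X,X^p)\le\|X'\|_2/p$. If
$\E\|X'\|_2^2<\infty$, Corollary \ref{cor} applies with $a_p=1/p$. Thus
$p\to\infty$ replaces the condition $n/(pc_n)\to0$ of \cite{FFL16}.

If $\|X'\|_2$ is bounded, we may take $q_n=0$, $m_n=1/n$ and $c_n$ a multiple
of $1/p$. Then H3 only asks that $h_n\to0$ and $N_p(h_n)\to\infty$. It is
enough that $h_n\ge1/p$ for the exponential kernel, and that
$h_n\ge\sqrt{\log n}/p$ for the Gaussian kernel. For a regular kernel, most
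bandwidths in a window of length $(\log n)/p$ work as soon as
$p/\log n\to\infty$.

\subsection{\rm\textit{Kernel smoothing}}

Let $X^p(t)=\sum_i\phi_i(t)X(i/p)$, where the $\phi_i\ge0$ add up to one and
$\phi_i(t)=0$ for $|t-i/p|>M/p$, with $M$ fixed. Then
\[
|X^p(t)-X(t)|^2\le\frac Mp\int_{|s-t|\le M/p}X'(s)^2\,ds ,
\]
so $d^2(X,X^p)\le2M^2\|X'\|_2^2/p^2$, as in \cite[Proposition 3]{FFL16}. The
conclusions of the previous example carry over.

\subsection{\rm\textit{Eigenfunction expansions}}

Let $X$ be centered with $\E\|X\|_2^2<\infty$ and covariance eigenvalues
$\lambda_1\ge\lambda_2\ge\dots$. If $X^p$ is its projection on the first $p$
eigenfunctions, then $\E\,d^2(X,X^p)=\sum_{i>p}\lambda_i$. Corollary \ref{cor}
applies with any positive $a_p\to0$ whose square bounds this sum. The
condition $n^2c_n^{-2}\sum_{i>p}\lambda_i\to0$ of \cite{FFL16} is not needed.

\appendix

\section{Proofs of auxiliary results}

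When proving consistency we rescale $Y$ so that $|\eta|\le1/2$; thus
$g_i\le1$. Conditionally on the covariates and the bandwidth, the mean squared
error of $\eh_n$ is bounded by a constant, and on $\{S>0\}$ it is at most
$(\sum_iW_ig_i)^2+\sigma^2/S$. Consequently $\eh_n$ is consistent if
\begin{equation}\label{enough}
S\to\infty\quad\text{and}\quad\sum_iW_ig_i\to0\qquad\text{in probability}.
\end{equation}
The same holds for $\eh_{n,p}$, with $S^p$ and $W_i^p$. Replacing $K$ by $K_0$
changes both quantities in (\ref{enough}) by bounded factors, so we may assume
$K=K_0$ when verifying it.

\begin{proof}[Proof of Lemma \ref{maximal}]
By F3 there is $r>0$ such that, for all $x$ in a set of measure at least
$1-\eps/2$,
\[
\int_{\B(x,t)}|\eta-\eta(x)|\,d\mu\le\frac\eps{16}\,\mu(\B(x,t)),
\qquad0\le t\le r .
\]
Condition on $X=x$ for such an $x$. The functions $s(t)=\E G(t)$ and
$v(t)=\E N(t)$ are nondecreasing and right-continuous, and $s\le\eps v/16$ on
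$[0,r]$. Put $B=20/\eps$ and let $b$ range over $B,2B,4B,\dots$.

The set $\{t:s(t)\le b\}$ is an initial interval. The supremum of $G$ over it
is therefore $\sum_ig_i\ind_{\{s(D_i)\le b\}}$, whose mean and variance are at
most $b$. By Chebyshev's inequality it exceeds $2b$ with probability at most
$1/b$. Summing over $b$, with probability at least $1-2/B$ we have
\[
G(t)\le2B+4s(t)\qquad\text{for all }t .
\]
If $\{t:v(t)\ge b\}$ is not empty, it has a least element $t_b$, and
$\PP(N(t_b)<b/2)\le4/b$. So with probability at least $1-8/B$,
\[
v(t)\le B+4N(t)\qquad\text{for all }t .
\]
Both bounds hold with probability at least $1-\eps/2$, and together they give
$G(t)\le\eps N(t)+3B$ on $[0,r]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fullprop}]
Let $K=K_0$ and work on the event of Lemma \ref{maximal}. For $0\le y<1$, the
set $\{i:K_i>y,\ D_i\le r\}$ is either empty or of the form $\{i:D_i\le t\}$
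with $t\le r$. Applying the lemma to it and integrating over $y$ gives
$\sum_{D_i\le r}K_ig_i\le\eps S+A$. Also,
$\sum_{D_i>r}K_i\le nK_0(r/h_n)$ and $S\ge N(r/2)K_0(r/(2h_n))$. Hence, when
$S$ and $N(r/2)$ are positive,
\[
\sum_iW_ig_i\le\eps+\frac AS+\frac n{N(r/2)}\,\frac{K_0(r/h_n)}{K_0(r/(2h_n))}.
\]
By separability $\mu(\B(X,r/2))>0$ almost surely, so $n/N(r/2)=O_P(1)$. The
last two terms therefore tend to zero in probability. Since $\eps$ is
arbitrary, (\ref{enough}) holds.
\end{proof}

\subsection{\rm\textit{The kernels in the table}}

For $e^{-u}$ the ratio in (\ref{crit}) is at most $e^{\delta_n}$. For a
regular kernel it equals $1/m_n$ at $u=1$.

The kernel $(1-u^2/4)_+^s$ is comparable to $(2-u)_+^s$. Necessity follows by
taking $u=(2-\delta_n)_+$, and sufficiency from
$(y+\delta)^s\le2^s(y^s+\delta^s)$.

For $e^{-u^2}$ put $\Lambda=\log(1/m_n)$. Condition (\ref{crit}) says that
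$\min\{(u+\delta_n)^2,\Lambda\}-\min\{u^2,\Lambda\}$ is bounded. For large $n$
its supremum over $u$ is $2\delta_n\sqrt\Lambda-\delta_n^2$, which lies
between $\delta_n\sqrt\Lambda$ and $2\delta_n\sqrt\Lambda$.

\subsection{\rm\textit{A family of random curves}}\label{family}

All our counterexamples come from one construction. Its parameters at stage
$j\ge1$ are integers $b_j,L_j\ge1$, a positive probability vector
$(\pi_{j,l})_{1\le l\le L_j}$, and numbers $\eps_j,\theta_j$ with
\[
0<\eps_j\le\theta_j,\qquad(L_j+1)\theta_j\le1/10 .
\]
Put $M_0=1$, $M_j=(b_1\cdots b_j)^{-1}$, $w_j=2^{-2j-1}M_{j-1}$, and
\[
\alpha_{j,l}=1+(l-1)\theta_j,\qquad\beta_{j,l}=1+(l+1)\theta_j .
\]
If $0<y\le M_{j-1}$, the choice $b_j=\lfloor M_{j-1}/y\rfloor$ gives
$y\le M_j\le2y$. We will use this repeatedly.

Let $\varphi_\nu(t)=\sqrt2\sin(2\pi\nu t)$. These functions are orthonormal in
$L^2[0,1]$. Their discretizations $\varphi_\nu^p$ are orthonormal for
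$1\le\nu<p/2$, while $\varphi_p^p=0$.

Start with $P_0=0$ and $\rho_0=1$. At stage $j$, take $b_j+2L_j$ distinct
functions $\varphi_\nu$ with $\nu>P_{j-1}$. Call them $\chi_{j,i}$
($i\le b_j$) and $\psi^0_{j,l},\psi^1_{j,l}$ ($l\le L_j$). Let $P_j$ be any
integer larger than twice each of their frequencies. The \emph{vectors of
stage $j$} are the \emph{branches} $0.8\rho_j\chi_{j,i}$ and
\begin{align*}
v^0_{j,l}&=\rho_j(\beta_{j,l}^2-0.64)^{1/2}\,\psi^0_{j,l},\\
v^1_{j,l}&=\rho_j(\alpha_{j,l}^2-0.64)^{1/2}\,\psi^1_{j,l}
 +\rho_j(\beta_{j,l}^2-\alpha_{j,l}^2)^{1/2}\,\varphi_{P_j}.
\end{align*}
Here $\rho_j\in(0,\eps_j\rho_{j-1}/2]$ is so small that every vector $v$ of
stage $j$ satisfies
\begin{equation}\label{small}
\|v\|_\infty+\|v'\|_\infty\le2^{-j}\min\{1,\ \eps_i\rho_i/10:\ 1\le i<j\}.
\end{equation}
Distinct vectors use disjoint sets of frequencies.

Let $\xi_j$ be uniform on the branches of stage $j$. Let
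$\PP(J=j)=2^{-j-1}$ for $j\ge1$ and $\PP(J=\infty)=1/2$. All these variables
are independent. If $J=\infty$, put $X=\sum_j\xi_j$ and call $X$
\emph{infinite}. If $J=j<\infty$, put
\[
X=\xi_1+\dots+\xi_{j-1}+v^y_{j,l}
\]
and call $X$ \emph{terminal}. Here $l$ has law $\pi_j$ and, independently,
$y=1$ with probability $2^{-j}$ and $y=0$ otherwise. Let $\eta=y$ at the
terminal curves, $\eta=0$ elsewhere, and $Y=\eta(X)$.

By (\ref{small}), $X$ is $C^1$ and $\|X\|_\infty+\|X'\|_\infty\le1$. A
diagonal argument shows that the set of infinite and terminal curves is
compact, so it contains $\operatorname{supp}\mu$. Two such curves are
\emph{related at stage $j$} if both have $J\ge j$ and they share
$\xi_1,\dots,\xi_{j-1}$. The curves related to a given one have mass at most
$M_{j-1}$.

\begin{lemma}\label{geometry}
This law satisfies F3. Fix $j$, let $p=P_j$, and drop the index $j$ from
$\rho,\theta,\eps,\alpha,\beta,\pi,v$. Then $|d-d_p|\le5\theta\rho$ for all
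pairs of curves, and $|d-d_p|\le\eps\rho$ for pairs not related at stage $j$.
If $x$ is infinite, every curve $z$ belongs to one of the following classes.
\begin{enumerate}[(i)]
\item $z$ is not related to $x$. Then $d_p(x,z)\ge\rho/\eps$.
\item $z$ shares $\xi_1,\dots,\xi_j$ with $x$. Then $d(x,z)$ and $d_p(x,z)$
are at most $\eps\rho/5$. This class has mass between $M_j/2$ and $M_j$.
\item $z$ is related to $x$ and has another branch at stage $j$. Then
$d_p(x,z)\ge1.1\rho$.
\item $z$ is related to $x$ and ends with $v_l^0$. Then
$d_p(x,z)\ge\rho(\beta_l-\theta/5)$ and $\mu\{z\}\le\pi_l$.
\item $z$ is related to $x$ and ends with $v_l^1$. Then
$d_p(x,z)\le\rho(\alpha_l+\theta/5)$ and $\mu\{z\}=w_j\pi_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Terminal curves are atoms, so the limit in F3 holds at them. Let $x$ be
infinite. The vectors $v^0_{i,l}$ and $v^1_{i,l}$ have the same norm and are
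orthogonal to all branches. Two terminal curves that differ only in $y$ are
therefore at the same distance from $x$, and a ball around $x$ contains both
or neither. There are finitely many terminal curves with $J<i$, and small
balls around $x$ contain none of them. In those balls $\{\eta=1\}$ has
relative mass at most $2^{-i}$. This proves F3.

Now delete the vectors of the stages after $j$. By (\ref{small}), this changes
$d$ and $d_p$ by at most $\eps\rho/5$. For the truncated curves, $d_p$ is the
$L^2$ distance with the coefficient of $\varphi_p$ omitted. In classes
(ii)--(v) it equals $0$, $0.8\sqrt2\rho$, $\rho\beta_l$ and $\rho\alpha_l$,
respectively. Distinct unrelated curves have different vectors at some stage
$i<j$, each of norm at least $0.6\rho_i$. Their truncations thus satisfy
$d_p\ge0.8\rho_{j-1}\ge1.6\rho/\eps$. Since $\eps\le\theta\le1/20$, the
distance bounds in (i)--(v) follow. The masses are read off the definition of
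$X$.

Finally, for truncated curves,
\[
0\le d^2-d_p^2\le\rho^2\max_l(\beta_l^2-\alpha_l^2)\le4.4\,\theta\rho^2 .
\]
If $d\ne d_p$, one curve contains some $v_l^1$ and the other does not. The
coefficient of $\psi^1_{j,l}$ then gives $d_p\ge0.6\rho$. Hence
$d-d_p\le4.4\theta\rho^2/(2d_p)\le4\theta\rho$. For unrelated curves the same
bound gives $d-d_p\le\eps\rho/2$. Adding $2\eps\rho/5$ for the truncation
completes the proof.
\end{proof}

\subsection{\rm\textit{Completing a grid model}}\label{complete}

We will attach increasing sample sizes $n_j$ to infinitely many stages $j$.
For $n=n_j$ we will take $p_n=P_j$, verify H2 directly, and arrange that
\begin{equation}\label{active}
jm_n\le M_j\le2jm_n,\qquad\eps_j\rho_j\le h_n\le2\rho_j,\qquad c_n\le h_n/4 .
\end{equation}
For every other $n$, let $j(n)$ be the largest $j\le n$ with
$M_j\ge\sqrt{m_n}$, so that $j(n)\to\infty$. Put $h_n=\rho_{j(n)}$, take any
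$c_n\in(0,h_n/4]$, and take any $p_n>2/c_n$. Since $|X'|\le1$, we have
$|d-d_p|\le2/p_n<c_n$, so H2 holds.

For an infinite curve $x$, consider its class (ii) at the stage attached to
$n$. For a terminal curve $x$, consider the atom $\{x\}$. In both cases, for
large $n$ this set lies within $d$-distance $h_n/2$ and $d_p$-distance $h_n$
of $x$, and its mass divided by $m_n$ tends to infinity. As $nm_n\ge1$,
Chebyshev's inequality gives H3. We thus obtain a grid model, in which all the
$p_n$ can be taken as large as we wish.

\section{Proofs of Theorems \ref{main}--\ref{rates} and Corollary \ref{cor}}

Let $T=\{i\le n:|D_i-D_i^p|>c_n\}$. By H2, $\E|T|\le nq_n$. For all $t\ge0$,
\begin{equation}\label{counts}
N(t)\le N_p(t+c_n)+|T|,\qquad
\sum_ig_i\ind_{\{D_i^p\le t\}}\le G(t+c_n)+|T| .
\end{equation}
If $q_n\to0$, then $|T|=o_P(n)$, and the first inequality with $t=r/2$ gives
\begin{equation}\label{macro}
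n/N_p(r)=O_P(1)\qquad\text{for each fixed }r>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{Sufficiency.} Let $K=K_0$, let $C$ be the supremum in (\ref{crit}),
and work on the event $\{c_n\le\delta_nh_n\}$. By monotonicity,
$K(u)\le C(K(v)+m_n)$ whenever $|u-v|\le\delta_n$. Hence, for all $i$,
\[
K_i^p\le CK_i+Cm_n+\ind_{\{i\in T\}},\qquad
K_i\le CK_i^p+Cm_n+\ind_{\{i\in T\}} .
\]
Put $R=Cnm_n+|T|$, which is $O_P(nm_n)$. Since $S^p\ge K(1)N_p(h_n)$, H3 gives
$S^p\to\infty$ and $R/S^p\to0$ in probability. Summing the inequalities above,
we get $S^p\le CS+R$ and $S\le CS^p+R$. So $S\to\infty$ in probability and
$S/S^p=O_P(1)$. By Proposition \ref{fullprop},
\[
\sum_iW_i^pg_i\le C\,\frac S{S^p}\sum_iW_ig_i+\frac R{S^p}\to0
\]
in probability. This is (\ref{enough}).

\medskip
\textit{Necessity.} Fix an integer $Q\ge5$ such that
$\delta_n'=\delta_n/Q\le1/20$ for all $n$. We use Appendix \ref{family} with
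$L_j=1$, and we set $c_n=5\delta_n'h_n\le\min\{\delta_n,1/4\}h_n$. For
infinitely many $j$ we will choose, inductively, a new and larger $n=n_j$, a
number $u=u_j\ge1$ and $\theta_j$ such that
\begin{equation}\label{star}
w_jK_0(u)\ge j\big(M_{j-1}K_0((1+\theta_j)u)+3jm_n\big).
\end{equation}
This implies $jm_n\le M_{j-1}$. We then finish the stage by choosing $b_j$
with $jm_n\le M_j\le2jm_n$, and $\eps_j\le\theta_j$ with
\begin{equation}\label{epsj}
\eps_ju\le\delta_n',\qquad K_0(1/(2\eps_j))\le m_n .
\end{equation}

\textbf{(1)} \emph{Condition (\ref{crit}) fails.} Let $f_n=K_0+m_n$. Then
$\sup_uf_n(u)/f_n(u+\delta_n)$ is finite for each $n$ and unbounded in $n$.
Writing the ratio as a product of $Q$ ratios shows that the same is true with
$\delta_n'$ in place of $\delta_n$. For $u<1$ this last ratio is at most
$2/K_0(1)$ times its value at $u=1$. Therefore
\[
\limsup_n\,\sup_{u\ge1}\frac{K_0(u)}{K_0(u+\delta_n')+m_n}=\infty .
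\]
The number $w_j$ depends only on the earlier stages. So at every stage $j$ we
can choose $n$ and $u\ge1$ for which this ratio exceeds $3j^2/w_j$. Then
(\ref{star}) holds with $\theta_j=\delta_n'/u$.

\textbf{(2)} \emph{The ratio $q_n/m_n$ is unbounded.} Let $\theta_j=1/20$ for
all $j$, and $\eps_j=1/20$ for odd $j$. For even $j$, choose $u\ge1$ with
\[
K_0(u)>0,\qquad2jK_0(1.05u)\le2^{-2j-1}K_0(u).
\]
Such a $u$ exists. Otherwise $K_0(1.05u)\ge aK_0(u)$ for all $u\ge1$ and some
$a>0$. Then $K_0$ is positive and $K_0(2u)\ge a^{15}K_0(u)$ for $u\ge1$,
contradicting K1. Next choose $n$ such that $q=\min\{q_n,M_{j-2}\}$ satisfies
\[
2^{-2j-2}\,q\,K_0(u)\ge6j^2m_n ,
\]
and choose $b_{j-1}$ such that $q/2\le M_{j-1}\le q$. Each of the two terms on
the right of (\ref{star}) is now at most half of the left-hand side.

\medskip
In both cases, for $n=n_j$ put $h_n=\rho_j(1+\theta_j/5)/u$. Then
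$h_n/2\le\rho_j\le uh_n$, and (\ref{active}) holds by (\ref{epsj}). We check H2
with Lemma \ref{geometry}. In case (1), all errors are at most
$5\theta_j\rho_j\le5\delta_n'h_n=c_n$. In case (2), unrelated pairs have error
at most $\eps_j\rho_j\le c_n$, and related pairs have probability at most
$M_{j-1}\le q_n$. Appendix \ref{complete} now gives a grid model.

Let $n=n_j$ and condition on $X=x$, an infinite curve. Write $S^p=S_0+S_1$,
according to the value of $Y_i$. Curves in classes (iii) and (iv) have
\begin{equation}\label{outside}
d_p(x,z)\ge\rho_j(1+1.8\theta_j)\ge(1+\theta_j)uh_n ,
\end{equation}
and curves in class (i) have $d_p(x,z)\ge h_n/(2\eps_j)$. By (\ref{epsj}) and
(\ref{star}),
\[
\E S_0\le n\big(m_n+M_j+M_{j-1}K_0((1+\theta_j)u)\big)\le nw_jK_0(u)/j .
\]
The curve in class (v) is within $d_p$-distance $uh_n$ of $x$. Hence
$S_1\ge\kappa K_0(u)Z$, where $Z$ is binomial with mean $nw_j\ge3j^2$. By the
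Markov and Chebyshev inequalities, $S_0/S_1\to0$ in probability as
$j\to\infty$. Thus $\eh_{n,p}(h_n)=S_1/(S_0+S_1)\to1$, while $\eta(x)=0$. Since
$X$ is infinite with probability $1/2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
We first show that, if $q_n=O(m_n)$, then $\eh_{n,p}(t_n)$ is consistent for
all bandwidths $t_n\ge h_n$ such that
\begin{equation}\label{doubling}
t_n\to0\ \text{ in probability},\qquad N_p(t_n+2c_n)/N_p(t_n)=O_P(1).
\end{equation}
We have $S^p\ge\kappa N_p(t_n)\to\infty$ in probability, and
$|T|=o_P(N_p(t_n))$. By (\ref{counts}) and Lemma \ref{maximal}, with
probability at least $1-\eps-o(1)$,
\[
\sum_iK_i^pg_i\le G(t_n+c_n)+|T|\le\eps N_p(t_n+2c_n)+A+2|T| .
\]
Dividing by $S^p$ gives (\ref{enough}), since $\eps$ is arbitrary.

\medskip
\textit{Proof of (a).} When $N_p(h_n)\ge1$, the function $\log N_p$ is
nondecreasing on $[h_n,\infty)$ and at most $\log n$. Hence
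\begin{equation}\label{telescope}
\int_{h_n}^\infty\log\frac{N_p(t+2c_n)}{N_p(t)}\,dt\le
2c_n\log\frac n{N_p(h_n)} .
\end{equation}
Let $t_n=h_n+\ell_nc_nU$, with $U$ uniform on $[0,1]$ and independent of
everything else. The expectation in (a) is the mean squared error of
$\eh_{n,p}(t_n)$. With probability tending to one, $N_p(h_n)\ge nm_n$. In that
case, by (\ref{telescope}), the logarithm of the ratio in (\ref{doubling}) has
mean at most $2\log(1/m_n)/\ell_n=O(1)$ with respect to $U$. Markov's
inequality gives (\ref{doubling}).

If $h_n$ is nonrandom, the radius $s_n=t_n+c_n$ is independent of the data.
Given $X$ and $U$, the mean of $G(s_n)/N(s_n)$ is then at most the average of
$|\eta-\eta(X)|$ over $\B(X,s_n)$. So convergence in probability in F3 already
gives $G(s_n)/N(s_n)\to0$ in probability, which replaces Lemma \ref{maximal}
above.

\medskip
\textit{Proof of (b).} Suppose first that $q_n/m_n$ is unbounded. Use case (2)
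of the previous proof with $\delta_n=1/(n\ell_n)$ and $u=1$. Then
$I_n\subset[h_n,(1+1/n)h_n]$. Let $n=n_j>20$ and let $X$ be infinite. By
(\ref{outside}), for every $t\in I_n$ the only curves with positive weight are
those of classes (ii) and (v). Class (ii) contains on average at most $nw_j/j$
sample points. Class (v) contains $Z$ sample points, each of weight at least
$\kappa$. So $\eh_{n,p}(t)\to1$ in probability, uniformly in $t\in I_n$, and
the claim follows.

Suppose now that $\liminf_n\ell_n/\log(1/m_n)=0$. At stage $j$ put
$\Gamma=j/w_j\ge2$. For $n=n_j$ to be chosen, let
\[
L=L_j=\lceil5\ell_n\rceil,\qquad\theta_j=\eps_j=\frac1{10j(L+1)},\qquad
\pi_l=\frac{\Gamma^l}{\Gamma+\dots+\Gamma^L}\quad(0\le l\le L).
\]
The number $\pi_0$ is auxiliary and satisfies $\pi_0\ge\Gamma^{-6\ell_n}/2$.
Since $\Gamma$ depends only on the earlier stages, we can choose $n>n_{j-1}$
with $2jm_n\le\min\{\pi_0,M_{j-1}\}$. Choose $b_j$ with
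$jm_n\le M_j\le2jm_n$, and put
\[
h_n=\rho_j(1+\theta_j/5),\qquad c_n=5\theta_j\rho_j .
\]
Then (\ref{active}) holds, H2 follows from Lemma \ref{geometry}, and
$\ell_nc_n/h_n\le1/(10j)$. For the other values of $n$, use Appendix
\ref{complete} with $c_n=h_n/(4n\ell_n)$.

Let $n=n_j$, condition on $X=x$ infinite, and let $t\in I_n$. Then
$t<\rho_j(\beta_L-\theta_j/5)<1.1\rho_j$. So the $d_p$-ball of radius $t$
around $x$ misses classes (i) and (iii), and also the curve of class (iv) with
index $L$. Let $l<L$ be the largest index of a curve of class (iv) in this
ball, with $l=0$ if there is none. The ball contains the curve of class (v)
with index $l+1$. For $l=0$ this holds because $t\ge h_n$. For $l\ge1$ it holds
because $\beta_l-\theta_j/5\ge\alpha_{l+1}+\theta_j/5$.

Let $U_l$ count the sample points in class (ii), or in class (iv) with index
at most $l$. Let $V_l$ count those at the curve of class (v) with index $l+1$.
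Both are binomial, with
\[
\E U_l\le n(\pi_0+\dots+\pi_l)\le2n\pi_l,\qquad
\E V_l=nw_j\pi_{l+1}=jn\pi_l .
\]
By Chebyshev's inequality, $U_l\le4n\pi_l$ and $V_l\ge jn\pi_l/2$ for all
$0\le l<L$, except with probability at most
\[
\sum_{l=0}^{L-1}\frac5{n\pi_l}\le\frac{10}{n\pi_0}\le\frac5j .
\]
Outside this event, for all $t\in I_n$ simultaneously,
\[
\eh_{n,p}(t)\ge\min_{l<L}\frac{\kappa V_l}{\kappa V_l+U_l}\ge1-\frac8{\kappa j}.
\]
Since $\eta(x)=0$ and $\PP(J=\infty)=1/2$, part (b) follows.

\medskip
\textit{Proof of (c).} By maximality,
$N_p(\widehat h_n+2c_n)\le e^2N_p(\widehat h_n)$. Fix $r>0$. When $h_n\le r$,
maximality also gives $ne^{-\widehat h_n/c_n}\ge N_p(r)e^{-r/c_n}$. By
(\ref{macro}),
\[
\widehat h_n\le r+c_n\log(n/N_p(r))=r+o_P(1).
\]
As $r$ is arbitrary, (\ref{doubling}) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Write $c=c_n$, and let $\lesssim$ denote inequality up to a constant depending
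only on $K$. For a given bandwidth put $V=\sum_i|W_i^p-W_i|$. Conditionally on
the covariates and the bandwidth, the mean square of $\eh_{n,p}-\eh_n$ is at
most $(\sup\eta^2+\sigma^2)V^2$. Since $V\le2$, the event $\{N_p(h_n)<k\}$
contributes at most $4r_n$ to $\E V^2$. We work on its complement, where
$S^p>0$. The identity
\[
W_i^p-W_i=\frac{K_i^p-K_i}{S^p}+W_i\,\frac{S-S^p}{S^p}
\]
gives $V\le2\min\{1,\sum_i|K_i^p-K_i|/S^p\}$.

\textit{Proof of (a).} For $i\notin T$ we have
$|K_i^p-K_i|\le(e^{c/h_n}-1)K_i^p$, and $S^p\ge k/e$. Therefore
$V^2\lesssim\min\{1,c^2/h_n^2\}+|T|/k$. It remains to take expectations.

\textit{Proof of (b).} Let the bandwidth be $t\ge h_n+c$, and let $i\notin T$.
If $D_i^p\le t-c$, both arguments of the kernel lie in $[0,1]$, so
$|K_i^p-K_i|\lesssim c/t$. If $D_i^p>t+c$, then $K_i^p=K_i=0$. Every other
index contributes at most $1$. Thus
\[
\sum_i|K_i^p-K_i|\lesssim\frac ctN_p(t)+N_p(t+c)-N_p(t-c)+|T| .
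\]
Since $S^p\ge\kappa N_p(t)$ and $\min\{1,y-1\}\le2\log y$ for $y\ge1$,
\[
V^2\lesssim\frac{c^2}{t^2}+\log\frac{N_p(t+c)}{N_p(t-c)}+\frac{|T|}k .
\]
Over $t\ge h_n+c$, the first term has integral at most $c$. By
(\ref{telescope}), the second has integral at most $2c\log(n/k)$. The integral
of $V^2$ over $[h_n,h_n+c]$ is at most $4c$. Dividing by $|I_n|=\ell_nc$ and
taking expectations gives (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $|D_1-D_1^p|\le d(X,X^p)+d(X_1,X_1^p)$. By Markov's inequality, H2
holds with $q_n=O(a_{p_n})$. For large $n$ put $m_n=\max\{a_{p_n},1/n\}$. Then
$q_n=O(m_n)$ and $N_p(h_n)/(nm_n)\ge k_n/(nm_n)\to\infty$. By (\ref{macro})
and $k_n/n\to0$, we have $h_n\to0$ in probability, so H3 holds. Apply Theorem
\ref{main} with $\delta_n=1$, and Theorem \ref{window}(c).
\end{proof}

\end{document}
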